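\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{Directional collapsibility of multivariate binary associations in the absence of confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent The sign of the log odds ratio of two binary variables cannot be reversed by collapsing over a covariate which is independent of one of them, or conditionally independent of one given the other. The paper determines which parameters of association of $k$ binary variables have the same immunity, assuming only continuity, monotonicity in one cell, and a change of sign when categories are swapped. For $k \ge 3$, immunity under conditional independence forces the direction of association to be a function, of an explicitly given form, of the odds ratio and the linear contrast of the cell probabilities. Immunity under marginal independence forces it to be the sign of a polynomial indexed by the partitions of the variables. The main result is that for $k \ge 3$ only the direction given by the linear contrast has both properties. Every other direction is subject to Simpson's paradox even without confounding. For $k=2$, exactly a one-parameter family of directions escapes, with the odds ratio at one end and the linear contrast in the middle.
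\end{abstract}

{\small \noindent Keywords: confounding, directional collapsibility, odds ratio, set partitions, Simpson's paradox, variation independence}

\section{Introduction}

This paper asks which notions of positive and negative association among binary variables are safe from Simpson's paradox when the variable being ignored is not a confounder. Most work on the paradox fixes a parameter of association and looks for conditions on the covariate under which collapsing is harmless. Such conditions were given for log-linear parameters by \citet{bfh} and \citet{wh}, in terms of the sampling design by \citet{gm}, and for general measures of dependence by \citet{cw} and \citet{xmg}; see \citet{ve} for a survey. The result closest to the present topic is due to \citet{sa}. She called a covariate \emph{not doubly linked} to two variables if it is independent of one of them, or conditionally independent of one given the other. Her results imply that such a covariate cannot reverse the sign of the log odds ratio in a $2 \times 2$ table.

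\citet{ru} treated the parameter as the unknown. Under two simple assumptions, he proved that a parameter of association of $k$ binary variables is never reversed by collapsing if and only if it has the sign of a linear contrast of the cell entries. He also proved that a parameter depending on conditional distributions alone has the sign of the log odds ratio, and so can be reversed. The first characterization demands protection against every covariate, including strong confounders, for which a reversal is to be expected. It leaves open how much freedom is gained by demanding protection only against covariates which are not doubly linked. By the result of Samuels, for $k=2$ the gain includes the odds ratio.

For $k$ variables, any one of them may be regarded as the response and the others as treatments. A covariate is then not a confounder, in the traditional associational sense, if it is conditionally independent of the response given the treatments, or if it is independent of the treatments. These two conditions lead to two restricted forms of directional collapsibility, which are defined and illustrated in Section 2. For $k=2$ they cover exactly the four cases of Samuels.

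Section 3 contains the characterizations. The conditional form is a common weakening of the two hypotheses studied by Rudas, and both the log odds ratio and the contrast possess it. For $k \ge 3$, every direction which possesses it turns out to be a function of these two parameters, and all admissible functions are identified (Theorem 2). No smoothness is assumed. The marginal form leads to polynomials of the kind used by \citet{la} and \citet{st} to define interactions (Theorem 3), and for $k \ge 3$ it is incompatible with variation independence from the lower dimensional marginals (Theorem 4). Finally, for $k \ge 3$ the two classes have only the direction of the contrast in common, while for $k=2$ they share a one-parameter family (Theorem 5). This gives a converse to the binary case of the theorem of Samuels. For $k \ge 3$, it also gives the conclusion of Rudas without any assumption about confounders.

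Section 4 discusses the interpretation and the limits of these results.

\section{Restricted forms of directional collapsibility}

The categories of the variables $V_1, \ldots, V_k$, $k \ge 2$, are coded as $1$ and $-1$, so the contingency table is $T_k=\{1,-1\}^k$. A \emph{distribution} is any array $p=(p(t): t \in T_k)$ of positive numbers. The product of the components of a sign vector $t$ is denoted by $\chi(t)$. A cell is \emph{even} if $\chi(t)=1$ and \emph{odd} otherwise, and there are $n=2^{k-1}$ cells of each kind. The linear contrast and the log odds ratio are
$$
DI_k(p)=\sum_t \chi(t)p(t), \qquad LOR_k(p)=\sum_t \chi(t)\log p(t).
$$
The following rescaled versions will be convenient:
$$
\delta(p)=\frac{DI_k(p)}{\sum_t p(t)}, \qquad
A(p)=\log\frac{\sum_{t \text{ even}}p(t)}{\sum_{t \text{ odd}}p(t)}, \qquad
G(p)=\frac{LOR_k(p)}{n}.
$$
Thus $A$ compares the arithmetic means and $G$ the geometric means of the even and odd entries, and $\delta=\tanh(A/2)$.

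A parameter of association is a real function $f_k$ of the distribution, and its \emph{direction} is $\sigma(p)=\sgn f_k(p) \in \{-1,0,1\}$. Two distributions $p$ and $q$ are viewed as the layers belonging to a binary covariate $Z$, so that $p+q$ is the collapsed table. The first four properties are taken from \citet{ru}.

\textbf{Property 1.} The function $f_k$ is continuous, and strictly increasing in the entry $p(1,\ldots,1)$. \qed

\textbf{Property 2.} Swapping the categories of any one variable changes $\sigma$ to $-\sigma$. In particular, $f_k$ is zero on constant arrays. \qed

\textbf{Property 3.} For all $p$ and $q$,
\begin{equation}\label{dc}
\sigma(p)=\sigma(q) \quad \text{implies} \quad \sigma(p+q)=\sigma(p).
\end{equation}
This is directional collapsibility. \qed

\textbf{Property 4.} If, for some $i$, the conditional distribution of $V_i$ given the other variables is the same in $p$ and $q$, then $f_k(p)=f_k(q)$. \qed

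Given Properties 1 and 2, the results of Rudas are that Property 3 is equivalent to $\sigma=\sgn DI_k$, and that Property 4 implies $\sigma=\sgn LOR_k$. The subject of this paper is the following pair of weaker requirements.

\textbf{Property 5.} The implication (\ref{dc}) holds whenever, for some $i$, the conditional distribution of $V_i$ given the other variables is the same in $p$ and $q$. That is, it holds whenever $Z$ is conditionally independent of one variable given the rest. \qed

\textbf{Property 6.} The implication (\ref{dc}) holds whenever, for some $i$, the marginal tables of $p$ and $q$ for the variables other than $V_i$ are proportional. That is, it holds whenever $Z$ is jointly independent of $k-1$ of the variables. \qed

Property 3 implies Properties 5 and 6, and Property 4 implies Property 5.

The distributions sharing the conditional distribution of $V_i$ with $p$ form the set
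$$
F_i(p)=\{pu : u \text{ is a positive array not depending on } t_i\},
$$
where multiplication is cellwise. Such a set will be called a \emph{fibre}. It is an open orthant, with the $n$ values of $u$ as linear coordinates. Each value of $u$ multiplies one even and one odd entry, so $LOR_k$ is constant on every fibre.

\textbf{Example 1.} The parameter $LOR_3$ has Property 5 but not Property 6. Let $V_1$ indicate success, and let the rows and columns below represent two treatments. In each of two layers, $20$ subjects receive each treatment combination, and the numbers of successes are
$$
\begin{array}{|r|r|}\hline 19 & 12\\ \hline 12 & 3\\ \hline\end{array}
\qquad \text{and} \qquad
\begin{array}{|r|r|}\hline 3 & 12\\ \hline 12 & 19\\ \hline\end{array}
$$
The design is perfectly balanced. Yet the second order odds ratio is $76/51 \approx 1.49$ in both layers and $484/729 \approx 0.66$ in the collapsed table. \qed

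The next three examples describe the families which will appear in the characterizations.

\textbf{Example 2.} Call a real function $g$ \emph{admissible} if it is odd, monotone (nondecreasing or nonincreasing), and
\begin{equation}\label{slope}
-\frac{1}{n-1}\le \frac{g(z')-g(z)}{z'-z}\le 1 \qquad \text{for all } z \ne z'.
\end{equation}
For admissible $g$, consider the parameter
\begin{equation}\label{fam}
G+g(A-G).
\end{equation}
The choice $g=0$ gives the direction of $LOR_k$, and $g(z)=z$ gives that of $DI_k$.

A swap changes the signs of $A$ and $G$, so Property 2 holds. Multiplying $p(1,\ldots,1)$ by $e^{n\varepsilon}$, $\varepsilon>0$, increases $G$ by $\varepsilon$, and increases $A$ by an amount strictly between $0$ and $n\varepsilon$. The change in $A-G$ therefore lies in $(-\varepsilon,(n-1)\varepsilon)$. By (\ref{slope}), the change in $g(A-G)$ is greater than $-\varepsilon$, so Property 1 holds. On a fibre, $G$ is constant and $A(p+q)$ lies between $A(p)$ and $A(q)$. As $g$ is monotone, Property 5 holds. \qed

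\textbf{Example 3.} For a nonempty subset $B$ of $K=\{1,\ldots,k\}$, let
$$
m_B(p)=\sum_t p(t)\prod_{i \in B}t_i \Big/ \sum_t p(t)
$$
be the normalized contrast of the marginal table on $B$. These quantities are affine coordinates for the probability distributions, which are recovered as $2^{-k}(1+\sum_B m_B\prod_{i \in B}t_i)$. A \emph{partition polynomial} is an expression
\begin{equation}\label{part}
Q=m_K+\sum_{\pi}c_\pi\prod_{B \in \pi}m_B,
\end{equation}
where $\pi$ runs over the partitions of $K$ into at least two blocks and the $c_\pi$ are real constants. The mixed central moment, which underlies the interactions of \citet{ba} and \citet{la}, is of this form. So is the joint cumulant, which underlies that of \citet{st}.

Every term of $Q$ has exactly one factor whose index contains a given $i$. Hence $Q$ changes sign when $V_i$ is swapped, and it is linear in the probabilities when the marginal of the other variables is fixed. So $Q$ has Properties 2 and 6. The derivative of $Q\sum_t p(t)$ with respect to $p(1,\ldots,1)$ is
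$$
Q+\sum_B(1-m_B)\frac{\partial Q}{\partial m_B}\ \ge\ 1-(2k+1)\sum_\pi|c_\pi|,
$$
so this multiple of $Q$ also has Property 1 whenever the $c_\pi$ are small enough. \qed

\textbf{Example 4.} Let $k=2$, and write the rows of the table as $(a,b)$ and $(c,d)$, with $a=p(1,1)$. The partition polynomials are $m_{\{1,2\}}+(2\theta-1)m_{\{1\}}m_{\{2\}}$, with $\theta$ real. Multiplication by $(a+b+c+d)^2/2$ turns them into
\begin{equation}\label{two}
H_\theta=2(1-\theta)(ad-bc)+\theta(a^2+d^2-b^2-c^2).
\end{equation}
The direction is that of $LOR_2$ for $\theta=0$ and that of $DI_2$ for $\theta=1/2$.

For $0 \le \theta \le 1$, the parameter $H_\theta$ has Properties 1, 2 and 6. It has Property 5, too. Indeed, multiplying the rows by $u$ and $v$ gives
$$
\theta(a^2-b^2)u^2+2(1-\theta)(ad-bc)uv+\theta(d^2-c^2)v^2 .
$$
If the outer coefficients have the same nonzero sign, the middle one cannot have the opposite sign. By Descartes' rule, either the expression vanishes identically, or it has at most one positive root $u/v$, counted with multiplicity. So each sign is taken on an interval of values of $u/v$, which gives (\ref{dc}) on the fibre. The same applies to the columns. \qed

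The following consequences of the definitions will be used repeatedly. The last one shows that a failure of Property 5 or 6 is never merely a matter of ties.

\textbf{Lemma 1.} Let $f_k$ have Properties 1 and 2.

(a) Suppose $q \ne p$, with $q \ge p$ in the even cells and $q \le p$ in the odd cells. If $\sigma(p) \ge 0$, then $\sigma(q)=1$.

(b) If Property 5 or 6 holds, then $\sigma(cp)=\sigma(p)$ for all $c>0$.

(c) If Property 5 or 6 fails, then it fails for a pair with $\sigma(p)=\sigma(q)=1$ and $\sigma(p+q)=-1$.

\textbf{Proof.} For (a), it is enough to change one entry. Its cell can be moved to $(1,\ldots,1)$ by swaps, whose number has the parity of the cell. The claim then follows from Properties 1 and 2.

For (b), both properties apply to proportional layers. This gives the claim for integer $c$, and hence for rational $c$. By continuity, $f_k$ vanishes either everywhere or nowhere on the ray through $p$, and in the latter case its sign is constant there.

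For (c), after a swap if necessary, a violating pair has $\sigma(p+q)<\sigma(p)=\sigma(q)$. If $\sigma(p)=0$, move both layers slightly in the direction described in (a). If $\sigma(p+q)=0$, move them slightly in the opposite direction. The condition of Property 5 is preserved if the move multiplies all even entries by a common factor, and that of Property 6 is preserved if it adds a multiple of $\chi$. \qed

\section{Directions which are not reversed}

Collapsibility is a convexity condition, and therefore produces linear boundaries. This idea is familiar from the work of \citet{yo} on voting rules, and it appears in the observation of \citet{ke} that collapsible measures for two risks have straight contour lines. Here it gives a separate hyperplane in each fibre, and the problem is to find how these hyperplanes can fit together.

The tools needed are collected first. A \emph{product array} is an array of the form $v_1(j_1)\cdots v_r(j_r)$ with positive factors. The divisibility argument in part (c) is a standard one in real algebraic geometry (cf.\ \citealp{bcr}).

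\textbf{Lemma 2.} (a) If $P$ is an open subset of an open orthant $F$, and both $P$ and $F\setminus P$ are convex cones, possibly empty, then $P=F\cap\{\ell>0\}$ for a linear form $\ell$.

(b) If two linear forms are positive at the same points of a connected open set, on which the first takes both signs, then they are positive multiples of each other.

(c) Every positive array is a finite sum of product arrays. Further, let the linear forms $\ell$ and $\ell'$ be positive on the same product arrays, and let $\ell(v_1\cdots v_r)$ be irreducible as a polynomial in the entries of the factors. Then $\ell$ and $\ell'$ are positive on the same positive arrays.

\textbf{Proof.} In (a), if $P$ is empty or equal to $F$, take $\ell$ to be minus or plus the sum of the coordinates. Otherwise, separate the two cones by a hyperplane, and note that the open set $P$ cannot meet it. In (b), the second form vanishes on a relatively open part of the kernel of the first, so the two are proportional, and the factor is clearly positive.

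In (c), the finite sums of product arrays form a convex set which is dense in the orthant, and so contains its interior. This proves the first claim. It also proves the second if $\ell$ is positive on all product arrays or on none. In the remaining case $\ell$ has coefficients of both signs. Let $R$ and $R'$ be the polynomials obtained by evaluating $\ell$ and $\ell'$ at product arrays. Choose a segment in the positive orthant of their variables, at whose endpoints $R$ has opposite signs, and take linear coordinates with the first axis parallel to it. Every nearby parallel segment contains a boundary point of the common positivity set, where $R=R'=0$. If $R$ did not divide $R'$, the two would be coprime, and some polynomial combination of them would be a nonzero polynomial in the remaining coordinates. That polynomial would vanish on an open set, which is impossible. So $R$ divides $R'$. The degrees are equal, so $\ell'$ is a positive multiple of $\ell$. \qed

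The main step in the analysis of Property 5 concerns functions on the set
$$
\Omega=\{p: LOR_k(p)=0\},
$$
which is a union of fibres.

\textbf{Theorem 1.} Let $k \ge 3$. Let $\varphi$ be a continuous function on $\Omega$ which is unchanged when $p$ is multiplied by a positive constant, and also when the categories of any two variables are both swapped. Assume that
\begin{equation}\label{between}
\min\{\varphi(p),\varphi(q)\}\le\varphi(p+q)\le\max\{\varphi(p),\varphi(q)\}
\end{equation}
whenever $p$ and $q$ lie in a common fibre. Then $\varphi=\psi\circ\delta$ for a continuous monotone function $\psi$ on $(-1,1)$.

\textbf{Proof.} By (\ref{between}), the sets $\{\varphi>c\}$, $\{\varphi \le c\}$ and $\{\varphi<c\}$ meet every fibre in convex cones. By Lemma 2(a), in every fibre, $\{\varphi>c\}$ is the positivity set of a linear form.

For $2 \le l \le k$, let $N_l$ be the set of products $u_1\cdots u_l$, where $u_i$ is a positive array not depending on $t_i$. The log-linear expansion shows that $N_k=\Omega$. The claim is proved on $N_2$ in Steps 1--4, and is extended to $N_k$ in Step 5.

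\emph{Step 1: coordinates and symmetries.} In $N_2$, the variables $V_1$ and $V_2$ are conditionally independent given the others. Write $t=(t_1,t_2,s)$, where $s \in S=\{1,-1\}^{k-2}$, and note that $|S| \ge 2$. Every member of $N_2$ has a unique representation
$$
p(t_1,t_2,s)=\tfrac14\,w_s\,(1+t_1\chi(s)x_s)(1+t_2y_s), \qquad w_s>0, \quad x_s,y_s \in (-1,1),
$$
and then $\delta=\sum w_sx_sy_s/\sum w_s$. Fixing the vector $y$ gives a fibre $F_y$, on which the linear forms are
\begin{equation}\label{form}
\sum_s w_s(\alpha_s+\beta_sx_s).
\end{equation}
Fixing $x$ gives a fibre $F^x$, with $y_s$ in place of $x_s$ in (\ref{form}). A number will also stand for the corresponding constant vector.

Swapping $V_1$ and $V_2$ replaces $(x,y)$ by $(-x,-y)$. Swapping $V_1$ and some $V_j$, $j \ge 3$, permutes the indices of $w$, $x$ and $y$ simultaneously. These permutations are involutions, and they generate a transitive group on $S$. Three facts will be needed.

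(i) On $F^0$, the function $\varphi$ has a constant value $c_0$. Indeed, the images of $p \in F^0$ under the group generated by the above symmetries lie in $F^0$, and their sum is a constant array, so (\ref{between}) applies.

(ii) For every $c$ and every constant $\eta$, there is an affine function $L$ such that, on $F_\eta$,
\begin{equation}\label{sym}
\varphi>c \quad \text{if and only if} \quad \sum_s w_sL(x_s)>0 .
\end{equation}
If $\varphi>c$ holds everywhere or nowhere on $F_\eta$, take $L=\pm1$. Otherwise, by Lemma 2(b), each of the involutions multiplies the form (\ref{form}) by a positive factor. The factor must be $1$, and transitivity gives (\ref{sym}).

(iii) The linear coordinates on $F^x$ are the entries of the two-way array $w_s(1+t_2y_s)$, which is a product array exactly when $y$ is constant. By Lemma 2(c), every member of $F^x$ is a sum of members with constant $y$.

\emph{Step 2: a local formula.} Call $c$ \emph{regular} if it lies strictly between the infimum and the supremum of $\varphi$ on $N_2$, it differs from $c_0$, and $\{\varphi=c\}$ has empty interior in $F_\eta$ for every rational $\eta$. Only countably many values between the infimum and the supremum are not regular. A regular $c$ is fixed in this step and the next.

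By (iii), (\ref{between}) and continuity, there is a rational $\eta$ such that $\varphi$ takes, on $F_\eta$, a value on the opposite side of $c$ from $c_0$. It also takes the value $c_0$ there, at $x=0$. So the function $L$ in (\ref{sym}) takes both signs on $(-1,1)$. In $F_\eta$, the open convex set $\{\varphi<c\}$ is contained in $\{\sum w_sL(x_s)<0\}$, and by regularity it is dense there. Hence these two sets are equal.

Fix an index $o \in S$, and a vector $x^*$ with $L(x^*_o)>0$ and $L(x^*_s)<0$ for all $s \ne o$. For every $(x,y)$, the set of $w$ with $\varphi>c$ is $\{\sum w_sa_s>0\}$ for some vector $a=a(x,y)$. Let $(x,y)$ tend to $(x^*,\eta)$, and let $a^*$ be a limit point of $a/\|a\|$. By the continuity of $\varphi$, the sum $\sum w_sa^*_s$ is nonnegative where $\sum w_sL(x^*_s)>0$, and nonpositive where $\sum w_sL(x^*_s)<0$. So $a^*$ is a positive multiple of $(L(x^*_s))_{s \in S}$. Consequently, there are open intervals $J_s \ni x^*_s$ and $I \ni \eta$ such that $a_o>0>a_s$, $s \ne o$, on the box
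$$
\mathcal{B}=\{(x,y): x_s \in J_s,\ y_s \in I \text{ for all } s\}.
$$
On $\mathcal{B}$, the vector $a$ is unique up to a positive factor, so the positive ratios $\rho_s=-a_s/a_o$ are well defined. For fixed $y$, (\ref{form}) gives
\begin{equation}\label{ratio}
\rho_s=-\frac{\alpha_s+\beta_sx_s}{\alpha_o+\beta_ox_o},
\end{equation}
and the analogous formula in $y$ holds for fixed $x$. Thus $\rho_s$ depends only on $x_s,y_s,x_o,y_o$. It is affine in each of $x_s,y_s$, and its reciprocal is affine in each of $x_o,y_o$.

Now let $\rho(\xi,\zeta)$ be any positive function on a rectangle, with $\rho$ affine in $\xi$ and $1/\rho$ affine in $\zeta$. Let $h_1,h_2,h_3$ be the functions $1/\rho(\xi,\cdot)$ at two values of $\xi$ and at their midpoint. Then $(h_1+h_2)h_3=2h_1h_2$. If $h_1$ and $h_2$ were linearly independent, one could write $h_3=\lambda h_1+\mu h_2$. Comparing the coefficients of the linearly independent functions $h_1^2$, $h_2^2$ and $h_1h_2$ would give $\lambda=\mu=0$ and $\lambda+\mu=2$. So $h_1$ and $h_2$ are proportional, and the mixed differences of $\log\rho$ vanish.

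Apply this to each of the four pairs consisting of one of $x_s,y_s$ and one of $x_o,y_o$. It follows that $\rho_s$ is a function of $(x_s,y_s)$ times a function of $(x_o,y_o)$. Hence
$$
\rho_s=-U_s(x_s,y_s)/W_s(x_o,y_o),
$$
where $W_s>0$, and $U_s$ and $W_s$ are affine in each argument. By (\ref{ratio}) and its analogue, $\rho_s/\rho_{s'}$ depends on neither $x_o$ nor $y_o$. So the $W_s$ are proportional, and may all be taken equal to one function $U_o$. Therefore, for $(x,y) \in \mathcal{B}$ and all $w$,
\begin{equation}\label{local}
\varphi>c \quad \text{if and only if} \quad R=\sum_s w_sU_s(x_s,y_s)>0 .
\end{equation}

\emph{Step 3: extension of the formula.} The polynomial $R$ is defined on all of $N_2$, and it is a linear form on each $F_y$ and each $F^x$.

First, let $y \in I^S$. The part of $F_y$ lying over $\mathcal{B}$ is open and connected, and $R$ takes both signs on it. By Lemma 2(b), (\ref{local}) holds on all of $F_y$. Comparison with (ii) for every constant $y \in I$ shows that all the $U_s$ are the same function $U$. For $\zeta \in I$, the function $U(\cdot,\zeta)$ takes both signs on $(-1,1)$.

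Second, call $x$ \emph{mixed} if the numbers $U(x_s,\eta)$ include both signs. For mixed $x$, (\ref{local}) is known on the connected open part $\{y \in I^S\}$ of $F^x$, and $R$ takes both signs there. So (\ref{local}) holds on all of $F^x$.

Third, let $\zeta \in (-1,1)$ be any constant. By (ii), both statements in (\ref{local}) depend, on $F_\zeta$, only on the mean $\sum w_sx_s/\sum w_s$. Every number in $(-1,1)$ is such a mean for a mixed $x$, with entries close to $1$ and $-1$, and suitable weights. So (\ref{local}) holds whenever $y$ is constant.

This determines the form of $U$. Write $U(\xi,\zeta)=\alpha+\lambda\xi+\mu\zeta+\beta\xi\zeta$. For constant $x=\xi$ and $y=\zeta$, one has $\varphi>c$ exactly when $U(\xi,\zeta)>0$. So the set $\{U>0\}$ in $(-1,1)^2$ is symmetric about the origin. For $\zeta \in I$, the affine functions $U(\xi,\zeta)$ and $U(-\xi,-\zeta)$ of $\xi$ are therefore proportional, that is,
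$$
0=(\alpha-\mu\zeta)(\lambda+\beta\zeta)-(\alpha+\mu\zeta)(-\lambda+\beta\zeta)=2\alpha\lambda-2\mu\beta\zeta^2 .
$$
Hence $\alpha\lambda=\mu\beta=0$. If $\alpha$ were zero, $U$ would take both signs in every neighbourhood of the origin. This is excluded, because $\varphi=c_0 \ne c$ at the origin. So $\alpha \ne 0$ and $\lambda=0$. As $U(\cdot,\eta)$ is not constant, $\beta \ne 0$ and $\mu=0$. Thus
$$
R=\alpha\sum_s w_s+\beta\sum_s w_sx_sy_s, \qquad \alpha\beta \ne 0 .
$$

Finally, let $x$ be any nonconstant vector. At a product array $r(s)v(t_2)$ in the coordinates of $F^x$,
$$
2R=\alpha\,\big(v(1)+v(-1)\big)\sum_s r(s)+\beta\,\big(v(1)-v(-1)\big)\sum_s r(s)x_s .
$$
This bilinear form has rank two, so it is irreducible. As (\ref{local}) holds for constant $y$, Lemma 2(c) extends it to all of $F^x$. In summary, when $x$ is not constant, $\varphi>c$ if and only if $\alpha+\beta\delta>0$.

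\emph{Step 4: the claim on $N_2$.} A regular value lies between any two distinct values of $\varphi$ on $N_2$. By Step 3, therefore, $\varphi=\psi\circ\delta$ for some function $\psi$, on the dense part of $N_2$ where $x$ is not constant. Take $w=1$ and a nonconstant $x$ with mean $\bar x$ close to $1$, and let the constant $y=\zeta$ vary. These distributions form a line segment in $F^x$, along which $\delta=\bar x\zeta$. So $\psi$ is defined and continuous on $(-\bar x,\bar x)$, and by (\ref{between}) it is monotone there. The same follows on $(-1,1)$. By continuity, $\varphi=\psi\circ\delta$ on all of $N_2$.

\emph{Step 5: from $N_{l-1}$ to $N_l$.} Let $3 \le l \le k$, and assume that $\varphi=\psi\circ\delta$ on $N_{l-1}$. The set $N_l$ is the union of the fibres $F_l(q)$, with $q=u_1\cdots u_{l-1} \in N_{l-1}$. Suppose that some $c$ lies strictly between $\varphi(qu^*)$ and $\psi(\delta(qu^*))$, where $u^*$ does not depend on $t_l$.

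The set $\{\psi>c\}$ is empty, or is $(-1,1)$, or is $(d,1)$ or $(-1,d)$ with $|d|<1$. So $\{\psi\circ\delta>c\}$ is the positivity set of a form
$$
\ell(p)=\sum_t(\alpha+\beta\chi(t))p(t), \qquad \alpha\pm\beta \ne 0 .
$$
As a linear form in $u$, $\ell(qu)$ has the coefficient array
$$
C=\sum_{t_l=\pm1}(\alpha+\beta\chi(t))\,u_1(t)\cdots u_{l-1}(t),
$$
indexed by $(t_j: j \ne l)$. The polynomial obtained by substituting $u=\prod_{j \ne l}v_j(t_j)$ is multilinear. It is reducible or zero only if, for some division of the $k-1$ indices into two nonempty groups, the matrix formed from $C$ has rank at most one.

For each such division, the sum of the squared $2\times2$ minors is a polynomial in the entries of $u_1,\ldots,u_{l-1}$. This polynomial is not identically zero, because every real array $C$ arises when arbitrary real entries are allowed. To see this, let $u_2$ be the indicator of $t_1=t_l$, and let $u_i=1$ for $2<i<l$. Then the entries of $C$ are nonzero multiples of distinct entries of $u_1$.

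After an arbitrarily small change of the positive arrays $u_1,\ldots,u_{l-1}$, the multilinear polynomial is therefore irreducible, and $c$ is still strictly between the two values above. If $u=\prod_{j \ne l}v_j(t_j)$, then $qu \in N_{l-1}$, since $v_1$ can be absorbed into $u_2$ and the other factors into $u_1$. So $\{\varphi>c\}$ and $\{\ell>0\}$ agree on the product arrays of $F_l(q)$. By Lemma 2(c), they agree on all of $F_l(q)$, which contradicts the choice of $c$. \qed

It can now be shown that Example 2 lists every direction with Property 5.

\textbf{Theorem 2.} Let $k \ge 3$, and let $f_k$ have Properties 1 and 2. Then Property 5 holds if and only if
$$
\sgn f_k=\sgn\big(G+g(A-G)\big)
$$
for an admissible function $g$. This function is unique.

\textbf{Proof.} Sufficiency was shown in Example 2. Assume Property 5. For $p \in \Omega$ and real $\lambda$, let $p^\lambda$ be obtained by multiplying the even entries by $e^\lambda$. Every distribution has exactly one such representation, and
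$$
G(p^\lambda)=\lambda, \qquad A(p^\lambda)=A(p)+\lambda .
$$
For large $\lambda$, all even entries of $p^\lambda$ exceed all odd ones, so $\sigma(p^\lambda)=1$ by Lemma 1(a) and comparison with a constant array. Similarly, $\sigma(p^\lambda)=-1$ for large negative $\lambda$. By continuity and Lemma 1(a), there is a unique number $\varphi(p)$ with
$$
\sigma(p^\lambda)=\sgn(\lambda-\varphi(p)) \qquad \text{for all } \lambda .
$$

The sets $\{\varphi<\lambda\}$ and $\{\varphi>\lambda\}$ are open, so $\varphi$ is continuous. It has the invariances required in Theorem 1 by Lemma 1(b) and Property 2. The map $p \mapsto p^\lambda$ is linear and takes fibres to fibres. So Property 5, applied for $\lambda$ above and below both $\varphi(p)$ and $\varphi(q)$, gives (\ref{between}). By Theorem 1, $\varphi(p)=-g(A(p))$ for a continuous monotone $g$, which is the required formula. The pair $(G,A-G)$ takes every value in the plane. Hence $g$ is determined by the zeros of $f_k$, and Property 2 implies that it is odd.

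It remains to prove (\ref{slope}). Suppose that the difference quotient $\kappa$ of $g$ at $z$ and $z'$ violates it. The parameter vanishes when $(G,A)$ equals $(-g(z),z-g(z))$ or $(-g(z'),z'-g(z'))$. The second point minus the first is
$$
(\varepsilon,\varepsilon')=(z'-z)(-\kappa,1-\kappa).
$$
Label the points so that $\varepsilon>0$. Then $\varepsilon'/\varepsilon=1-1/\kappa$ lies in $(0,n)$, so $1-\tau+\tau e^{n\varepsilon}=e^{\varepsilon'}$ for some $\tau \in (0,1)$.

There is a distribution at the first point in which the cell $(1,\ldots,1)$ carries the fraction $\tau$ of the even total. To construct it, note that $A-G$ is the log ratio of the arithmetic to the geometric mean for the even entries, minus the same quantity for the odd entries. As $n \ge 3$, the former can be made arbitrarily large with $\tau$ fixed, by making another even entry small. The latter can take any nonnegative value. So $A-G=z$ can be achieved, and rescaling the even entries then gives the required $G$.

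Multiplying the entry in $(1,\ldots,1)$ by $e^{n\varepsilon}$ moves this distribution to the second point. The parameter is zero before and after, contrary to Property 1. \qed

The assumption $k \ge 3$ cannot be dropped. Among $2\times2$ tables with $a+d=12$, $b+c=10$ and $ad=4bc$, the values of $A$ and $G$ are fixed. Yet $H_1$ of Example 4 is negative for $a=d=6$, $b=1$, $c=9$, and positive when $a$ and $b$ are small.

Property 6 leads to a family of a quite different kind.

\textbf{Theorem 3.} Let $k \ge 2$, and let $f_k$ have Properties 1 and 2. Then Property 6 holds if and only if $\sgn f_k=\sgn Q$ for a partition polynomial $Q$. This polynomial is unique.

\textbf{Proof.} Sufficiency was shown in Example 3. Assume Property 6. By Lemma 1(b), only probability distributions need to be considered.

Fix $i$ and a positive marginal distribution of the variables other than $V_i$. The distributions with this marginal form an open convex set $M$ in the coordinates $z=(m_B: i \in B)$, and swapping $V_i$ replaces $z$ by $-z$. The subsets of $M$ where $\sigma=1$ and where $\sigma=-1$ are open, convex, and mirror images of each other. Increasing $m_K$ alone raises the even entries and lowers the odd ones. By Lemma 1(a), each line in this direction contains at most one zero of $f_k$, so the union of the two subsets is dense in $M$.

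Separate the two subsets by a hyperplane. Each is open, convex and dense in the part of $M$ strictly on its own side, and so equals that part. The hyperplane contains $z=0$, where $\sigma=0$. Thus $\sigma=\sgn\ell_M(z)$ on $M$ for a linear form $\ell_M$. The coefficient of $m_K$ in $\ell_M$ is positive by Lemma 1(a), and will be taken to be $1$.

Let $D$ be the set of vectors $(m_B: B \ne K)$ which can be completed to a positive distribution with $\sigma=0$, and let $h$ be the function on $D$ giving the unique completing value of $m_K$. The set $D$ is open, because $f_k$ is continuous and changes sign at that value. It is also connected. Indeed, starting from any zero of $f_k$, shrinking $z$ to $0$ stays among the zeros, and doing this for $i=1,\ldots,k$ in turn leads to the uniform distribution.

For each $i$, when the $m_B$ with $i \notin B$ are fixed, $h$ is the restriction of a linear form in the remaining variables. In particular, $h$ is affine in each variable separately, so it is a polynomial on every coordinate box in $D$. As $D$ is open and connected, $h$ is a single polynomial. The identity
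$$
\sum_{B \ne K,\ i \in B} m_B\,\frac{\partial h}{\partial m_B}=h
$$
holds on $D$, and therefore everywhere. So, for every $i$, each monomial of $h$ has exactly one factor whose index contains $i$. Its indices thus form a partition of $K$, and $Q=m_K-h$ is a partition polynomial.

On each $M$, the polynomial $Q$ is linear in $z$, vanishes where $\ell_M$ does, and has the same coefficient of $m_K$. Hence $Q=\ell_M$ there, and $\sigma=\sgn Q$. Uniqueness holds because $h$ is determined on the open set $D$. \qed

The last two theorems rest on the behaviour of partition polynomials at tables with two empty cells.

\textbf{Lemma 3.} Let $Q$ be a partition polynomial, and let $H=(\sum_t p(t))^kQ$, which is a nonzero homogeneous polynomial of degree $k$ in the entries. Suppose that, for every even cell $t$ and odd cell $t'$, $H$ vanishes on a nonempty open subset of the subspace $\{p(t)=p(t')=0\}$. Then $k=2$ and $\sgn Q=\sgn LOR_2$.

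\textbf{Proof.} The polynomial $H$ vanishes on the whole of each of these subspaces. If $k \ge 3$, then $n>k$. The restriction of $H$ to $\{p(t)=0\}$, for even $t$, is divisible by all the $n$ odd entries, so it is zero. Then $H$ is divisible by all the $n$ even entries, which is impossible. If $k=2$, setting $a=b=0$ in (\ref{two}) shows that $\theta=0$. \qed

\citet{ru} expressed variation independence from the lower dimensional marginals through Property 4, and showed that it is incompatible with Property 3. For $k \ge 3$, both sides of this incompatibility can be weakened. Any parameter with Property 2 which is variation independent from the $k-1$ dimensional marginals satisfies the condition on zeros in the next theorem.

\textbf{Theorem 4.} Let $f_k$ have Properties 1, 2 and 6. Suppose that every distribution shares its $k-1$ dimensional marginals with a distribution on which $f_k$ is zero. Then $k=2$ and $\sgn f_2=\sgn LOR_2$.

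\textbf{Proof.} Take $Q$ from Theorem 3. Let $p^*$ be zero in an even cell $t$ and an odd cell $t'$, and positive elsewhere, and let positive distributions $p$ tend to $p^*$. A distribution with the same $k-1$ dimensional marginals as $p$ has the form $p+\varepsilon\chi$, where positivity requires $-p(t)<\varepsilon<p(t')$. So $p^*$ is a limit of zeros of $H$, and Lemma 3 applies. \qed

The main result describes the directions which no covariate of either kind can reverse.

\textbf{Theorem 5.} Let $f_k$ have Properties 1 and 2.

(a) For $k \ge 3$, Properties 5 and 6 both hold if and only if $\sgn f_k=\sgn DI_k$.

(b) For $k=2$, Properties 5 and 6 both hold if and only if $\sgn f_2=\sgn H_\theta$ for some $\theta \in [0,1]$. In this case, Property 6 already implies Property 5.

\textbf{Proof.} (a) The contrast is additive, so its direction has both properties. Conversely, if both hold, Theorems 2 and 3 give
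$$
\sigma=\sgn\big(G+g(A-G)\big)=\sgn Q .
$$
It is enough to show that $g(z)=z$ for all $z$, since then $\sigma=\sgn A=\sgn DI_k$.

Suppose not. The continuous odd function $z-g(z)$ then takes all values in some interval $(-d,d)$, $d>0$. So for every $\alpha \in (-d,d)$ there is a $\gamma$ such that all distributions with $A=\alpha$ and $G=\gamma$ have $\sigma=0$. Namely, if $z-g(z)=\alpha$, take $\gamma=-g(z)$.

Let $p^*$ be zero in an even cell $t$ and an odd cell $t'$, and positive elsewhere, with $\alpha=A(p^*) \in (-d,d)$. Put $\varepsilon e^v$ into $t$ and $\varepsilon$ into $t'$, and then rescale the even entries and the odd entries so that their totals are again those of $p^*$. The resulting distribution has $A=\alpha$. As $\varepsilon \to 0$, it tends to $p^*$, and its value of $G$ tends to $v/n$ plus a constant, uniformly for bounded $v$. By the intermediate value theorem, for all small $\varepsilon$, some $v$ in a fixed bounded interval gives $G=\gamma$.

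So $p^*$ is a limit of zeros of $H$, and $H(p^*)=0$. These arrays $p^*$ form a nonempty open subset of $\{p(t)=p(t')=0\}$. As $k \ge 3$, this contradicts Lemma 3.

(b) If Property 6 holds, then $\sigma=\sgn H_\theta$ for a real $\theta$, by Theorem 3. At a table with $a=b$ and $c=d$, $H_\theta$ is zero, and its derivative with respect to $a$ is $2\theta a+2(1-\theta)d$. By Property 1, this must be nonnegative for all positive $a$ and $d$, so $0 \le \theta \le 1$. For these values, both properties were verified in Example 4. \qed

\section{Discussion}

This section comments on what the results mean for the choice of a parameter of association.

For two variables, Simpson's paradox for the odds ratio may be attributed to confounding, since it requires a covariate linked to both variables. Theorem 5 shows that this explanation is special to $k=2$. With three or more variables, take any parameter with Properties 1 and 2 whose sign differs from that of $DI_k$ on even one table. By Theorem 5 and Lemma 1(c), there is a covariate for which the parameter is positive in both layers and negative after collapsing, although the covariate is either independent of $k-1$ of the variables or conditionally independent of one given the rest. In particular, this applies to every such parameter which vanishes when the variables are mutually independent, because $DI_k$ does not.

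An analyst who does not accept the contrast may still keep one of the two kinds of protection. Protection under conditional independence leaves the function $g$ to be chosen, but no feature of the table other than $LOR_k$ and $\delta$ can influence the direction. Protection under marginal independence, which is the situation created by a balanced design, leaves one constant for each nontrivial partition of the variables. By Theorem 4, its price for $k \ge 3$ is variation independence.

Theorem 1 does not use Property 1, and it also applies to the values of a parameter. \citet{gm} speak of an amalgamation paradox when the collapsed value lies outside the interval spanned by the values in the layers. Suppose that a continuous parameter of the cell probabilities is unchanged by pairs of swaps, and avoids this paradox for every covariate of the kind in Property 5. Applying Theorem 1 to $p \mapsto f_k(p^\lambda)$, for each $\lambda$, shows that for $k \ge 3$ the parameter itself is a function of $LOR_k$ and $\delta$, monotone in the latter.

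The results concern variables which are treated alike, in that Properties 5 and 6 are required for every $i$. If $V_1$ is designated as the only response, other choices exist. For example, the alternating sum of the conditional probabilities of $V_1=1$ has Properties 1 and 2, and satisfies both implications for $i=1$. Two further classifications are not given here: that of the directions with Property 5 alone when $k=2$, and that of the coefficients $c_\pi$ which are compatible with Property 1 when $k \ge 3$.

\begin{thebibliography}{99}

\bibitem[Bahadur(1961)]{ba} Bahadur, R. R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In H. Solomon (Ed.), \emph{Studies in Item Analysis and Prediction}, 158--168. Stanford University Press.

\bibitem[Bishop et al.(1975)]{bfh} Bishop, Y. M. M., Fienberg, S. E., \& Holland, P. W. (1975). \emph{Discrete Multivariate Analysis: Theory and Practice}. MIT Press.

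\bibitem[Bochnak et al.(1998)]{bcr} Bochnak, J., Coste, M., \& Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Cox and Wermuth(2003)]{cw} Cox, D. R., \& Wermuth, N. (2003). A general condition for avoiding effect reversal after marginalization. \emph{Journal of the Royal Statistical Society B}, 65, 937--941.

\bibitem[Good and Mittal(1987)]{gm} Good, I. J., \& Mittal, Y. (1987). The amalgamation and geometry of two-by-two contingency tables. \emph{Annals of Statistics}, 15, 694--711.

\bibitem[Kenah(2025)]{ke} Kenah, E. (2025). Rothman diagrams: the geometry of association measure modification and collapsibility. arXiv:2506.23927.

\bibitem[Lancaster(1969)]{la} Lancaster, H. O. (1969). \emph{The Chi-squared Distribution}. Wiley.

\bibitem[Rudas(2014)]{ru} Rudas, T. (2014). Directionally collapsible parameterizations of multivariate binary distributions. arXiv:1408.2489.

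\bibitem[Samuels(1993)]{sa} Samuels, M. L. (1993). Simpson's paradox and related phenomena. \emph{Journal of the American Statistical Association}, 88, 81--88.

\bibitem[Streitberg(1990)]{st} Streitberg, B. (1990). Lancaster interactions revisited. \emph{Annals of Statistics}, 18, 1878--1885.

\bibitem[Vellaisamy(2014)]{ve} Vellaisamy, P. (2014). Simpson's paradox and collapsibility. arXiv:1403.6329.

\bibitem[Whittemore(1978)]{wh} Whittemore, A. S. (1978). Collapsibility of multidimensional contingency tables. \emph{Journal of the Royal Statistical Society B}, 40, 328--340.

\bibitem[Xie et al.(2008)]{xmg} Xie, X., Ma, Z., \& Geng, Z. (2008). Some association measures and their collapsibility. \emph{Statistica Sinica}, 18, 1165--1183.

\bibitem[Young(1975)]{yo} Young, H. P. (1975). Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics}, 28, 824--838.

\end{thebibliography}

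\end{document}
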